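# PathSweep: Replaying SGD in cube-root many parallel rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of stochastic gradient descent (SGD) evaluates a gradient at the output of the previous step. We ask how many rounds of parallel gradient queries are needed to reproduce a run of $T$ steps on smooth convex losses in $\mathbb R^d$. When the run is long compared with the dimension, the exponent of $T$ is $1/3$. We give an algorithm that recovers every iterate to accuracy $\epsilon$ in $T^{1/3}\,\mathrm{poly}(d,\log(T/\epsilon))$ rounds. For every $\nu>0$, we prove that $T^{1/3-\nu}$ rounds are necessary already in polylogarithmic dimension. General nonexpansive recurrences are strictly harder: they require $T^{1/2-\nu}$ rounds.

## 1. Introduction

SGD is commonly described as inherently sequential. Large batches, asynchronous updates and model averaging obtain parallelism by computing something else. Sometimes, however, the particular run is the object of interest. This is so when we audit a training run, evaluate an online learner on logged data, or run a sequence model whose layers take gradient steps.

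Parallel-in-time methods address this need by guessing the whole path and refining all its points together. Their known fast rates rely on contraction or on a good initial guess. Convex SGD is in general only nonexpansive, so early errors may persist, and its Hessians may change abruptly. To our knowledge, the best published general bound on the number of rounds is linear in the sum of the step sizes. The standard lower bounds spend fresh dimensions on each round, so they say little about a long run in a small space. Since a convex function can be *minimized* with $\mathrm{poly}(d,\log(1/\epsilon))$ queries, one might even hope for a logarithmic dependence on $T$.

We show that the correct dependence is a cube root. Our algorithm, *PathSweep*, follows a smoothed path while the smoothing is slowly removed. Steps that react badly are given a coarser smoothing, and an energy argument shows that there are few of them. The lower bound builds a hidden chain much longer than the dimension, by collecting and reusing the norm that each link wastes.

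### 1.1. Related work

Maleki et al. (2017) reproduce sequential SGD to first order, and Araújo et al. (2026) apply multigrid in time to gradient descent. Picard iteration needs $O(S+\log(1/\epsilon))$ rounds, where $S$ is the sum of the step sizes times the smoothness constant (see, e.g., Anari et al., 2026, Lemma 12).

Parallel Newton methods (Lim et al., 2024) terminate within $T$ iterations (Gonzalez et al., 2024). Gonzalez et al. (2025) relate their speed to the Lyapunov exponent and obtain polylogarithmic time for sufficiently contracting systems. Loo et al. (2026) study a related iteration for test-time training. Nonexpansive dynamics include the boundary case between contraction and chaos, which these results leave open.

The parallel oracle model goes back to Nemirovski (1994). Bubeck et al. (2019) minimize Lipschitz convex functions in $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds, but do not recover a prescribed path.

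Our proofs use several earlier ideas:

- Recomputing a path by correcting stored gradients with a local model is the update of DeltaGrad (Wu et al., 2020).
- One of our smoothings is the entropic barrier of Bubeck & Eldan (2015). The other uses Gaussian convolution with reweighted samples (Bubeck et al., 2019; Carmon et al., 2023).
- Modifying a few congested coordinates to allow longer steps comes from maximum flow (Christiano et al., 2011; Mądry, 2013).
- Measuring a path by its Fenchel gaps is the principle of Brezis & Ekeland (1976).
- The lower bound uses hidden random directions as in Nemirovski (1994) and Bubeck et al. (2019). It turns vectors by many small projections, as in Aharonov & Vardi (1980) and Hundal (2004).

**Contributions.**

1. **Algorithm:** PathSweep reproduces a convex SGD run in $S^{1/3}\,\mathrm{poly}(d,\log(T/\epsilon))$ rounds. It needs neither strong convexity nor continuous Hessians.
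2. **Lower bound:** Nearly $(dS)^{1/3}$ rounds are necessary in all dimensions between polylogarithmic and $\sqrt S$.
3. **Separation:** General nonexpansive maps require nearly $(dT)^{1/2}$ rounds.

## 2. Algorithms

### 2.1. Setup

Fix the order of the examples in advance, and let $F_t$ be the loss at step $t$ multiplied by its step size. The run to be reproduced is
$$w_{t+1}=w_t-\nabla F_t(w_t),\qquad t=0,\dots,T-1.$$
In one *round*, an algorithm submits a batch of pairs $(t,y)$ and receives $F_t(y)$ and $\nabla F_t(y)$ for each pair. Computation between rounds is free.

We write $|\cdot|$ for the Euclidean norm, and $\|u\|_H^2=u^\top Hu$. Let $\ell$ bound the smoothness of the $F_t$, let $R$ bound the distance of the run from $w_0$, and put $S=\ell T$. In describing the algorithm we translate and rescale so that $w_0=0$ and $R=1$.

### 2.2. Proposed PathSweep algorithm

Let $B$ be a large absolute constant and $\Lambda=\log(2dT/\epsilon)$. Set
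$$\delta^{-1}=B^2\big[(d^2S\Lambda)^{1/3}+d\Lambda\big],\qquad \beta=B\delta d\Lambda,\qquad \mu=\frac{\epsilon\ell}{100T},\qquad L=1.1\ell .$$
We first replace $F_t$ by a $\mu$-strongly convex, $L$-smooth function $f_t$ that gives almost the same run (Appendix A.1).

The algorithm stores a path with $x_{t+1}=x_t-g_t$, and a scale $s$. The scale determines
$$\sigma=\sqrt{\beta\ell}\,s,\qquad \tau=\delta^2\beta\ell\mu\,s.$$
Each step has a smoothed gradient $G_t(x,s)$, of one of two kinds.

*Unmarked steps.* Let $\pi_{g,\sigma}$ have density proportional to $\exp\big((\langle g,y\rangle-f_t(y))/\sigma^2\big)$, and let $m(g,\sigma)$ be its mean. Then $G_t(x,s)$ is the unique $g$ with $m(g,\sigma)=x$.

*Marked steps.* When a step is marked, it permanently records a vector $g^\circ$ and a positive function $\bar f=f_t-\langle g^\circ,\cdot\rangle+\text{const}$. Fix a nondecreasing $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[100,\infty)$, and $z\chi'(z)\le1/4$. For $\xi\sim N(0,I)$, define
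$$q(x,s)=\mathbb E\bar f(x+s\xi),\qquad G_t(x,s)=g^\circ+\chi\Big(\frac{q(x,s)}{10d\ell s^2}\Big)\nabla_xq(x,s).$$
The cutoff $\chi$ lets us switch to this coarser smoothing without disturbing the path.

**Algorithm 1: PathSweep**

1. Set all $x_t=g_t=0$ and $s=B/(\delta^2\beta\ell\mu)$. All steps are unmarked.
2. While $s>\epsilon/(B\sqrt{dT})$, put $s'=(1-\delta)s$ and perform one *sweep*:
   - For all $t$ in parallel, build a local model $\hat G_t$ of $G_t(\cdot,s')$ around $x_t$. For unmarked $t$, also build an estimate $\hat H_t$ of $\partial_xG_t(x_t,s)$ (Lemma 5).
   - Set $x_0'=0$. For $t=0,\dots,T-1$, put $u=x_t'-x_t$ and do the following, without further queries.
     - If $t$ is marked or $\|u\|_{\hat H_t}\le\sigma/50$, set $g_t'=\hat G_t(x_t')$.
     - Otherwise set $g_t'=g_t+\dfrac{\sigma\hat H_tu}{50\|u\|_{\hat H_t}}$. Mark $t$, with $g^\circ=g_t'$ and $\bar f(y)=f_t(y)-f_t(x_t)-\langle g^\circ,y-x_t\rangle+4d\sigma^2$.
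     - Set $x_{t+1}'=x_t'-g_t'$.
   - Replace $(x,g,s)$ by $(x',g',s')$.
3. Return $x_0,\dots,x_T$.

### 2.3. Convergence rate for convex objectives

**Assumption 1 (Convexity and smoothness).** Each $F_t$ is convex and has an $\ell$-Lipschitz gradient, for a known $\ell\in[1/T,1]$.

**Assumption 2 (Bounded run).** We have $|w_t-w_0|\le R$ for all $t$, for a known $R$.

#### 2.3.1. Results

**Theorem 1 (Upper bound).** Let $0<\epsilon\le1/4$. Under Assumptions 1 and 2, PathSweep returns a path with $\max_t|x_t-w_t|\le\epsilon R$ with probability at least $0.99$. It performs
$$O\big(d^{2/3}S^{1/3}\Lambda^{4/3}+d\Lambda^2\big)$$
sweeps. Each sweep takes $\mathrm{poly}(d,\Lambda)$ rounds of $\mathrm{poly}(dT/\epsilon)$ queries.

**Theorem 2 (Lower bound).** For all $A,\nu>0$ there is a constant $c$ such that the following holds for large $T$. Let $\ell\in[1/T,1]$ and $\log^cT\le d\le\sqrt S$. There is a distribution over instances satisfying Assumptions 1 and 2 on which every randomized algorithm with at most $T^A$ queries per round and fewer than
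$$\big\lfloor (dS)^{1/3}\,T^{-\nu}\big\rfloor$$
rounds misses $w_T$ by more than $R/4$ with probability at least $0.9$.

For example, let $\ell=1$ and $T^{-O(1)}\le\epsilon\le1/4$. Let $d=T^{o(1)}$ grow faster than every power of $\log T$. With polynomially many queries per round, the optimal number of rounds is then $T^{1/3+o(1)}$.

### 2.4. Complexity analysis

We explain the exponent, ignoring $d$ and logarithms. Shrinking the scale adds $O(\delta^2T\sigma^2)$ to the squared displacement $|u|^2$ over a sweep, and each new mark removes $\Omega(\sigma^2)$. A sweep therefore creates $O(\delta^2T)$ marks. Over $1/\delta$ sweeps, a fraction $\beta\approx\delta$ of the steps becomes marked.

The model at a marked step is accurate when $|u|\le s$. This requires $\delta^2T\sigma^2\lesssim s^2$, that is, $\delta^3S\lesssim1$.

These bounds count oracle rounds only. The computation within a sweep is sequential, and we make no claim about running time.

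## 3. Extension to nonexpansive recurrences

Now let $w_{t+1}=\Phi_t(w_t)$, where each $\Phi_t$ is 1-Lipschitz in the Euclidean norm. A query returns $\Phi_t(y)$.

**Theorem 3 (Nonexpansive maps).** For all $A,\nu>0$ there is a constant $c$ such that the following holds for large $T$ and $\log^cT\le d\le T$. For some distribution over such recurrences satisfying Assumption 2, the conclusion of Theorem 2 holds with $\lfloor(dT)^{1/2}T^{-\nu}\rfloor$ rounds.

Thus Theorem 1 uses more than the nonexpansiveness of a gradient step.

## 4. Applications

### 4.1. Online learning

PathSweep recovers every iterate, and hence the model used for each prediction of online gradient descent on a logged sequence. With constant smoothness and step size of order $T^{-1/2}$, we have $S\asymp\sqrt T$. The optimal exponent of $T$ is then $1/6$.

### 4.2. Noisy and constrained training

Noise drawn in advance is a linear term in $F_t$. Projection onto a closed convex set $K$ is a gradient step on the 1-smooth convex function $\frac12\mathrm{dist}(\cdot,K)^2$. Given a projection oracle, Theorem 1 therefore covers noisy projected SGD, with $2T$ steps and $\ell=1$.

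### 4.3. Recurrent models

Theorem 3 rules out black-box evaluation of all 1-Lipschitz recurrent models in polylogarithmically many rounds, even for a state of polylogarithmic dimension. This includes Newton methods whose Jacobians come from finite differences.

## 5. Conclusion

For long runs in low dimension, reproducing convex SGD takes a number of rounds that grows as the cube root of the training horizon. The dependence on $d$ remains open. Our lower bound has $d^{1/3}$, while our upper bound has $d^{2/3}$ times the cost of log-concave sampling. It also remains open whether the cube root can be attained in arithmetic depth.

# Appendix

## A. Mathematical details

### A.1. Additional notes on setup, preliminaries

#### A.1.1. Classical results on log-concave measures

**(F1)** If $V$ is $a$-strongly convex and $b$-smooth, the density proportional to $e^{-V}$ has covariance between $I/b$ and $I/a$. These are the Cramér–Rao and Brascamp–Lieb inequalities.

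**(F2)** If $Y$ has a log-concave density $p$ on $\mathbb R^n$, then $\mathrm{Var}(\log p(Y))\le n$ (see Fradelizi et al., 2016).

**(F3)** A centered log-concave real variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ (Bubeck & Eldan, 2015). Hence $\Psi(\theta)=\log\int_Ke^{\langle\theta,z\rangle}dz$ is self-concordant for convex $K$. Write $\|\cdot\|_\theta=\|\cdot\|_{\nabla^2\Psi(\theta)}$. If $\|\theta'-\theta\|_\theta\le r<1$, then $\Psi(\theta')$ is finite and
$$(1-r)^2\nabla^2\Psi(\theta)\preceq\nabla^2\Psi(\theta')\preceq(1-r)^{-2}\nabla^2\Psi(\theta)$$
(Nesterov & Nemirovskii, 1994).

**(F4)** Let $V$ be 1-strongly convex and $\kappa$-smooth on $\mathbb R^d$, with its minimizer within distance $D\ge1$ of a known point. Then $\mathrm{poly}(d,\log(\kappa D/\eta))$ queries give a sample within total variation $\eta$ of the density proportional to $e^{-V}$. This follows from Lovász & Vempala (2007), after locating the minimizer with the ellipsoid method.

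#### A.1.2. Regularization

Normalize $w_0=0$ and $R=1$. Then $|\nabla F_t(0)|\le|w_{t+1}-w_t|+|w_t|\le3$.

Fix a smooth, compactly supported $\zeta:\mathbb R^d\to[0,1]$ that equals 1 on $|y|\le4$ and satisfies $|y||\nabla\zeta|+|y|^2\|\nabla^2\zeta\|\le10^{-3}$. A slowly varying function of $\log|y|$ works, with support radius independent of $d$. Put $r_t(y)=F_t(y)-F_t(0)-\langle\nabla F_t(0),y\rangle$ and
$$f_t(y)=\langle\nabla F_t(0),y\rangle+\zeta(y)r_t(y)+\frac{\ell}{100}(|y|-2)_+^2+\frac\mu2|y|^2 .$$

The Hessian terms containing derivatives of $\zeta$ have norm at most $\ell/500$. They vanish unless $|y|\ge4$, where the third summand has Hessian at least $(\ell/100)I$. So $f_t$ is $\mu$-strongly convex and $L$-smooth. Moreover, uniformly in $y$,
$$\nabla f_t(y)=(\mu+\ell/50)\,y+O(1).\tag{1}$$

Let $x_t^*$ be the run on the $f_t$ started from 0. On $|y|\le2$ we have $\nabla f_t=\nabla F_t+\mu y$, and $I-\nabla F_t$ is nonexpansive. By induction, $|x_t^*-w_t|\le2\mu t\le\epsilon/2$.

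### A.2. Results for PathSweep

Within the proofs, constants in $O(\cdot)$ do not depend on $B$. For large $B$, the parameters satisfy
$$\delta\le B^{-2}/d,\quad \beta\le1,\quad d\delta^2\beta S\le B^{-5},\quad \tau s\le\delta^2\sigma^2,\quad \tau/\sqrt\mu\le\sigma/100.\tag{2}$$
We write $\sigma',\tau'$ for the values at scale $s'$, and drop the index $t$ when it is fixed.

#### A.2.1. Proof preliminaries

The Fenchel gap is $\gamma(x,g)=f(x)+f^*(g)-\langle x,g\rangle$. It is convex and $(1/\mu)$-smooth in $g$, and it is at least $|\nabla f(x)-g|^2/(2L)$. Expanding the definition gives
$$\langle x-\tilde x,g-\tilde g\rangle=\gamma(x,\tilde g)+\gamma(\tilde x,g)-\gamma(x,g)-\gamma(\tilde x,\tilde g).\tag{3}$$

**Lemma 1 (Gaps control the path).** If $x_0=0$ and $x_{t+1}=x_t-g_t$, then $\max_t|x_t-x_t^*|^2\le4\sum_t\gamma_t(x_t,g_t)$.

*Proof.* Put $g^*=\nabla f(x^*)$, $u=x-x^*$ and $v=g-g^*$. The lower bound on the gap gives $\gamma(x^*,g)\ge|v|^2/(2L)$ and $\gamma(x,g^*)+\gamma(x,g)\ge|v|^2/(4L)$. By (3) and $L\le1.1$, we get $\langle u,v\rangle\ge|v|^2/2-2\gamma(x,g)$. Thus $|u-v|^2\le|u|^2+4\gamma(x,g)$. Sum over the steps. ∎

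**Lemma 2 (Changing the scale).** Let $G(x,s)$ be $C^1$. Suppose that $H=\partial_xG$ is symmetric, that $0\preceq H\preceq\frac53I$, and that $e=\partial_sG$ satisfies $ee^\top\preceq PH$ everywhere. Then $v=G(x+u,s')-G(x,s)$ satisfies
$$|u-v|^2\le|u|^2+3P(s-s')^2.$$

*Proof.* Along the segment from $(x,s)$ to $(x+u,s')$, write $(s'-s)e=H^{1/2}b$ with $|b|^2\le P(s-s')^2$. Put $a=H^{1/2}u+b$. Then $v=\int_0^1H^{1/2}a$, and
$$|v|^2-2\langle u,v\rangle\le\int_0^1\Big(\tfrac53|a|^2-2\langle a,a-b\rangle\Big)\le3\int_0^1|b|^2.\qquad∎$$

**Lemma 3 (Unmarked steps).** At an unmarked step:

(a) $G$ is well defined, $\mu I\preceq\partial_xG\preceq LI$, and Lemma 2 applies with $P=4d\beta\ell$.

(b) $\gamma(x,G(x,s))\le d\sigma^2$.

(c) Let $\bar g=G(x,s)$ and $H=\partial_xG(x,s)$. Suppose $\|\tilde g-\bar g\|_{H^{-1}}\le\sigma/5$ and $\sigma'\le\tilde\sigma\le\sigma$. Then the covariances of $\pi_{\tilde g,\tilde\sigma}$ and $\pi_{\bar g,\sigma}$ agree within a factor $16/9$, and $\gamma(x,\tilde g)\le3d\sigma^2$.

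*Proof.* (a) Let $\Sigma$ be the covariance of $y\sim\pi_{g,\sigma}$, and put $V(y)=\gamma(y,g)$. Differentiation gives $\partial_gm=\Sigma/\sigma^2$ and $\partial_\sigma m=2\sigma^{-3}\mathrm{Cov}(y,V)$. By (F1), $m(\cdot,\sigma)$ is the gradient of a smooth, strongly convex function. It is therefore invertible, and $H=\sigma^2\Sigma^{-1}$ lies between $\mu I$ and $LI$.

By (F2), $\mathrm{Var}\,V\le d\sigma^4$. Since $\partial_\sigma G=-H\partial_\sigma m$, every vector $a$ satisfies
$$\langle\partial_\sigma G,a\rangle^2\le4\sigma^{-6}\,(a^\top H\Sigma Ha)\,d\sigma^4=4d\,a^\top Ha.$$
Now use $\sigma=\sqrt{\beta\ell}\,s$.

(b) Let $y_0$ minimize $V$, so that $V(y_0)=0$. Convexity and integration by parts give $V(m)\le\mathbb EV\le\mathbb E\langle\nabla V,y-y_0\rangle=d\sigma^2$.

(c) Apply (F3) with $K$ the epigraph of $f$. The parameter $\theta=(\bar g,-1)/\sigma^2$ defines a density on $K$ whose marginal is $\pi_{\bar g,\sigma}$. By (F2), $\|\theta\|_\theta^2\le d+1$. For $\tilde\theta=(\tilde g,-1)/\tilde\sigma^2$,
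$$\|\tilde\theta-\theta\|_\theta\le\frac{\sigma\|\tilde g-\bar g\|_{H^{-1}}}{\tilde\sigma^2}+\Big(\frac{\sigma^2}{\tilde\sigma^2}-1\Big)\sqrt{d+1}\le\frac14.\tag{4}$$
This proves the claim about covariances. For $\tilde x=m(\tilde g,\sigma)$, integrating $\partial_gm$ then gives $\langle\tilde x-x,\tilde g-\bar g\rangle\le\frac{16}9\|\tilde g-\bar g\|_{H^{-1}}^2\le\sigma^2$. By (3) and (b), $\gamma(x,\tilde g)\le(2d+1)\sigma^2$. ∎

**Lemma 4 (Marked steps).** At a marked step with $\bar f>0$, Lemma 2 applies with $P=1002d\ell$, and $\gamma(x,G(x,s))\le1000d\ell s^2$.

*Proof.* The function $q(\cdot,s)$ is positive, convex and $L$-smooth, so $|\nabla q|^2\le2Lq$. With $z=q/(10d\ell s^2)$,
$$H=\chi\nabla^2q+z\chi'\,\frac{\nabla q\nabla q^\top}{q},\qquad e=\chi\,\partial_s\nabla q+z\chi'\Big(\frac{\partial_sq}{q}-\frac2s\Big)\nabla q.$$
Hence $0\preceq H\preceq\frac32LI\preceq\frac53I$.

For any vector $a$, Cauchy–Schwarz gives
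$$|\langle\partial_s\nabla q,a\rangle|=|\mathbb E\,a^\top\nabla^2f(x+s\xi)\xi|\le\sqrt{Ld\;a^\top\nabla^2q\,a}.$$
Also $\partial_sq=s\,\mathrm{tr}\nabla^2q\in[0,Lds]$. Where $\chi'\neq0$ we have $1\le z\le100$, so $|\partial_sq/q-2/s|\le2/s$ and $q/s^2\le1000d\ell$. Using $z\chi'\le1/4$,
$$|\langle e,a\rangle|\le\sqrt{Ld}\sqrt{\chi\,a^\top\nabla^2q\,a}+\sqrt{1000d\ell}\sqrt{z\chi'\langle\nabla q,a\rangle^2/q}\le\sqrt{1002d\ell\;a^\top Ha}.$$

Finally, $G=(1-\chi)g^\circ+\chi\,\mathbb E\nabla f(x+s\xi)$. Smoothness gives $\mathbb E\gamma(x,\nabla f(x+s\xi))\le Lds^2/2$. If $\chi<1$, then $\gamma(x,g^\circ)=\bar f(x)-\min\bar f\le q\le1000d\ell s^2$. Convexity of $\gamma(x,\cdot)$ completes the proof. ∎

The algorithm maintains the invariant
$$|g_t-G_t(x_t,s)|\le\tau.\tag{5}$$

**Lemma 5 (Local models).** Suppose (5) holds at a step, and let $\eta$ be inverse polynomial in $dT/\epsilon$. In $\mathrm{poly}(d,\Lambda)$ rounds of $\mathrm{poly}(dT/\epsilon)$ queries, one can build models such that for each fixed $u$ the following holds with probability at least $1-\eta$.

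(a) If the step is unmarked, then $\frac12H\preceq\hat H\preceq H$, where $H=\partial_xG(x,s)$. If also $\|u\|_H\le\sigma/32$, then $|\hat G(x+u)-G(x+u,s')|\le\tau'$.

(b) If the step is marked and $|u|\le s$, the same error bound holds.

The proof is in Appendix B.

#### A.2.2. Main recursion

We use fresh randomness for every model. The displacement $u_t=x_t'-x_t$ depends only on the stored data and on the models of earlier steps. So Lemma 5 applies with $u=u_t$. We say that the models *succeed* if its conclusions hold.

**Lemma 6 (One sweep).** Suppose that (5) holds for all $t$, that at most $\beta T$ steps are marked, and that the models succeed. Then the sweep preserves (5) and creates $O(d\delta^2T)$ new marks, each with $\bar f>0$.

*Proof.* We show by induction on $t$ that $|u_t|\le s$, starting from $u_0=0$. Note that $u_{t+1}=u_t-(g_t'-g_t)$.

*Steps that are not newly marked.* Lemma 5 applies, because $\sqrt2/50<1/32$. It gives (5) at the new scale. Also, $g_t'-g_t$ is within $2\tau$ of $G_t(x_t',s')-G_t(x_t,s)$. By Lemma 2 and (2),
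$$|u_{t+1}|^2\le|u_t|^2+3P_t\delta^2s^2+O(\delta^2\sigma^2),\tag{6}$$
where $P_t$ is given by Lemma 3 or Lemma 4.

*Newly marked steps.* Here $g_t'-g_t=\kappa\hat Hu_t$ with $\kappa=\sigma/(50\|u_t\|_{\hat H})<1$. Since $\hat H\preceq1.1I$,
$$|u_{t+1}|^2\le|u_t|^2-0.9\kappa\|u_t\|_{\hat H}^2\le|u_t|^2-\sigma^2/3000.\tag{7}$$
Since $H^{-1}\preceq\hat H^{-1}$, we have $\|g^\circ-G_t(x_t,s)\|_{H^{-1}}\le\sigma/50+\tau/\sqrt\mu\le\sigma/5$. Lemma 3(c) gives $\min\bar f=4d\sigma^2-\gamma(x_t,g^\circ)>0$.

A nonnegative $L$-smooth function satisfies $\bar f(x+u)\le2\bar f(x)+L|u|^2$. Using $\sigma^2\le\ell s^2$,
$$q(x_t',s')\le8d\sigma^2+Ls^2+Lds^2/2\le9.65\,d\ell s^2\le10\,d\ell s'^2.$$
The cutoff therefore vanishes at $(x_t',s')$. The new smoothed gradient there equals $g_t'$, so (5) holds.

*Summation.* The positive increments in (6) total at most
$$O\big(Td\beta\ell\delta^2s^2+\beta Td\ell\delta^2s^2\big)=O(d\delta^2T\sigma^2)=O(d\delta^2\beta S)\,s^2\le s^2,$$
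by (2). This closes the induction. Since $|u_T|^2\ge0$, the decrease (7) can occur only $O(d\delta^2T)$ times. ∎

#### A.2.3. Proof of Theorem 1

Integration by parts gives $g=\mathbb E\nabla f(y)$ under $\pi_{g,\sigma}$. By (1), $|G_t(0,s)|=O(1)$ for every $s$. Initially $\tau=B$, so (5) holds.

The number of sweeps is $N=O((\Lambda+\log B)/\delta)$, which is the stated bound. Take $\eta=1/(100NT)$. With probability at least $0.99$, no model fails while its hypotheses hold. By Lemma 6 and induction over sweeps, the number of marks never exceeds
$$O(Nd\delta^2T)=O\big(d\delta T(\Lambda+\log B)\big)\le\beta T.$$
So the hypotheses hold throughout.

At termination, (5) and the smoothness of the gap give
$$\gamma_t(x_t,g_t)\le2\gamma_t(x_t,G_t(x_t,s))+\tau^2/\mu=O(ds^2),$$
by Lemmas 3(b) and 4. Lemma 1 yields $\max_t|x_t-x_t^*|=O(\sqrt{dT}\,s)\le\epsilon/2$. Together with Appendix A.1.2, this proves the theorem. ∎

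### A.3. Results for the lower bounds

Every map below is a projection onto a closed convex cone, acting on a subspace and fixing its orthogonal complement. Such maps are positively homogeneous and do not increase norms. We call the squared norm *energy*. Fix an integer $M\ge100$ and put $\phi=\pi/(2M)$.

#### A.3.1. Proof preliminaries

**Collapses.** Let $e$ be a unit vector orthogonal to a subspace $Y$. To *collapse $Y$ into $e$*, project successively onto the circular cones in $\mathbb Re\oplus Y$ with axis $e$ and half-angles $\pi/2-i\phi$, for $i=1,\dots,M$.

A point $ae+y$ with $a\ge0$ turns by at most $\phi$ in each projection. It ends on the positive $e$-axis and loses an $O(1/M)$ fraction of its energy. The result depends only on $a$ and $|y|$.

**Moves.** A move has a subspace $Y$ and a parameter $\alpha\le1/20$. It uses a scratch direction $e_*\perp Y$. Put $b_i=4\alpha\sqrt{i\phi}$. The *default* move projects successively onto
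$$\mathcal D_i=\{ae_*+y:\ b_i|y|\le\alpha a\},\qquad i=1,\dots,M.$$

Given orthogonal unit vectors $p,p'\in Y$, called the *source* and the *target*, put
$$z_i=b_ie_*+\cos(i\phi)p+\sin(i\phi)p',\qquad \rho_i=\frac{\langle z_{i-1},z_i\rangle}{|z_i|^2},\qquad r_i=z_{i-1}-\rho_iz_i.$$
The *armed* move replaces $\mathcal D_i$ by the closed convex cone $\mathcal K_i$ generated by $z_i$ and $\{x\in\mathcal D_i:\langle x,r_i\rangle\le0\}$.

**Lemma 7 (Moves).**

(a) The armed move sends $p$ to $\rho\,(p'+b_Me_*)$, where $\rho>0$ depends only on $\alpha$ and $M$, and $b_M^2\le26\alpha^2$. It loses an $O(M^{-1}\log M)$ fraction of the energy.

(b) Suppose the $Y$-component $y$ of a point satisfies $|\langle y,p\rangle|,|\langle y,p'\rangle|\le\alpha|y|/2$. Then its projections onto $\mathcal K_i$ and $\mathcal D_i$ agree, and their $Y$-component is a multiple of $y$.

*Proof.* (a) The vector $r_i$ is orthogonal to $z_i$ and lies in the polar of $\mathcal K_i$. So $z_{i-1}$ projects to $\rho_iz_i$. The fraction of energy lost is at most $|z_i-z_{i-1}|^2\le\phi^2+16\alpha^2\phi/i$. Sum over $i$, and note that $b_M^2=8\pi\alpha^2$.

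(b) We have $8\alpha^2\phi\le b_i(b_i-b_{i-1})\le16\alpha^2\phi$. Hence
$$0\le1-\rho_i=\frac{b_i(b_i-b_{i-1})+1-\cos\phi}{1+b_i^2}\le\phi .$$
The $Y$-component of $r_i$ thus has norm at most $2\phi$, and it lies in the span of $p,p'$. The $e_*$-coordinate of $r_i$ is $-\kappa_i$, where
$$\kappa_ib_i=\frac{b_i(b_i-b_{i-1})-b_i^2(1-\cos\phi)}{1+b_i^2}\ge2\alpha^2\phi.$$

Let $x^++x^-$ be the Moreau decomposition of the point with respect to $\mathcal D_i$, and write $x^\pm=a^\pm e_*+y^\pm$. Both $y^\pm$ are multiples of $y$. They satisfy $b_i|y^+|\le\alpha a^+$ and $\alpha|y^-|\le-b_ia^-$. Therefore
$$\langle x^+,r_i\rangle\le(-\kappa_ib_i/\alpha+2\alpha\phi)|y^+|\le0,\qquad \langle x^-,z_i\rangle\le b_ia^-+\alpha|y^-|\le0.$$
So $x^+\in\mathcal K_i$, and $x^-$ lies in its polar. As the two are orthogonal, $x^+$ is also the projection onto $\mathcal K_i$. ∎

#### A.3.2. Main recursion

**Architecture of the proof.** A hidden move wastes a fraction of order $\alpha^2\gtrsim1/d$ of the energy, so a plain chain has at most about $d$ links. We run each short chain in a secret time slot, and store its waste in a coordinate that names the slot. The stored waste forms a random vector that is hard to guess. A hidden move can then turn it back into a useful vector. Each level of this recursion multiplies the chain length by $C$ and the number of operations by roughly $C^2$.

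Assume $\nu<1/4$. Choose integers $k_0\ge1$ and $h\ge0$, put $k_j=k_0C^j$, and suppose $k=k_h\le T$. Here
$$\Gamma=(A+4)\log T,\quad J=\lceil7000\Gamma\rceil,\quad C=\lceil(12J)^{2/\nu}\rceil,\quad \omega=\frac1{4C^2},$$
$$\alpha_0^2=\frac{\omega}{520CJk_0},\quad \alpha_1^2=\frac1{104C},\quad D=\lceil8\Gamma/\alpha_0^2\rceil.$$

*Coordinates.* Each level $0\le j\le h$ has two *registers* $X_j,U_j\cong\mathbb R^D$ and a waste direction $e_j$. Each level $j\ge1$ also has registers $W_{j,a,i}\cong\mathbb R^D$ for $a\in[J]$ and $i\in[4C]$. It has a *ledger* $\mathcal L_j$, which is a space of matrices with rows $(b,a)\in[C]\times[J]$ and columns $i\in[4C]$.

All these spaces and $e_*$ are mutually orthogonal. The total dimension is $O(\Gamma^4C^4k_0)\le k_0\log^cT$, for some $c=c(A,\nu)$.

*Secrets.* Fix a unit vector $p_0\in\mathbb R^D$. Draw uniform unit vectors $p_1,\dots,p_k$, called *keys*. For each $j\ge1$ and each $n\in\{0,k_j,\dots,k-k_j\}$, draw a uniform table $\lambda^{j,n}:[C]\times[J]\to[4C]$. All draws are independent.

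We define programs $\mathcal P_j(n)$ that turn $p_n\in X_j$ into a multiple of $p_{n+k_j}\in X_j$. A move of level $j$ includes a final collapse of $\mathbb Re_*$ into $e_j$. Unless stated otherwise, a move is armed and uses $\alpha_0$, and $Y$ is the sum of its source and target registers. Its target is a copy of the same key as its source, again unless stated otherwise.

*Program $\mathcal P_0(n)$.* For $n'=n,\dots,n+k_0-1$, move $p_{n'}\in X_0$ to $p_{n'+1}\in U_0$, and then move $U_0$ to $X_0$.

*A pass at level $j\ge1$.* Write $\lambda=\lambda^{j,n}$. For $b=1,\dots,C$, put $n_b=n+(b-1)k_{j-1}$ and do the following.

- Move $p_{n_b}\in X_j$ to the vector with $p_{n_b}/\sqrt J$ in each register $W_{j,a,\lambda(b,a)}$, $a\in[J]$. Here $Y$ is the sum of $X_j$ and *all* the $W_{j,a,i}$.
- For each $(a,i)$ in a fixed order, move $W_{j,a,i}$ to $X_{j-1}$, run $\mathcal P_{j-1}(n_b)$, and move $X_{j-1}$ back to $W_{j,a,i}$. Then collapse $\mathbb Re_{j-1}$ into entry $((b,a),i)$ of $\mathcal L_j$. If $i\ne\lambda(b,a)$, all these moves, including those inside $\mathcal P_{j-1}$, are default moves.
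- Move the $J$ equal copies of $p_{n_b+k_{j-1}}$ back to $X_j$, with the same $Y$ as in the first item.

*Program $\mathcal P_j(n)$.*

1. Perform a pass, and move $X_j$ to $U_j$.
2. Collapse the subspace of $\mathcal L_j$ consisting of matrices with constant rows into $e_j$.
3. With parameter $\alpha_1$ and $Y=\mathcal L_j\oplus X_j$, move the direction of the remaining ledger vector to $p_n\in X_j$.
4. Perform the same pass again, and collapse $\mathcal L_j$ into $e_j$.
5. Move the direction of the state in $X_j\oplus U_j$ to $p_{n+k_j}\in W_{j,1,1}$. Then move $W_{j,1,1}$ to $X_j$.

The sources in steps 3 and 5 are the directions obtained on input $p_n\in X_j$. If every move is replaced by its default, the program does not depend on the secrets.

Call moves and collapses *operations*. Let $N_j$ count all operations of $\mathcal P_j$, and let $Z_j$ count those outside default slots at every level. Then $N_0=Z_0=2k_0$, and
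$$Z_j\le2C\big(2+J(Z_{j-1}+3)\big)+6\le6CJZ_{j-1},\qquad N_j\le24C^2JN_{j-1}.$$
It follows that
$$Z_h\le2(6J)^hk,\qquad N_h\le2(24J)^hk^2/k_0.\tag{8}$$
Choose $M=O(Z_h\log Z_h)$ so that any $Z_h$ armed moves and collapses together lose at most a tenth of the energy.

**Lemma 8 (The true path).** Start $\mathcal P_j(n)$ at $p_n\in X_j$, with the scratch and all other coordinates of levels at most $j$ equal to zero. It ends at $\kappa_jp_{n+k_j}+\kappa_j'e_j$, with the key in $X_j$. The numbers $\kappa_j,\kappa_j'>0$ do not depend on $n$ or on the secrets. They satisfy $\kappa_j'^2\le\omega$ and $\kappa_j^2\ge3/4$.

For $j\ge1$, the source $v^{j,n}$ in step 3 has rows
$$c_b\Big(\mathbf e_{\lambda(b,a)}-\frac{\mathbf 1}{4C}\Big),\tag{9}$$
where the $c_b$ are deterministic and $c_b^2\le8/(CJ)$.

*Proof.* We use induction on $j$. At level 0, the waste is at most $52k_0\alpha_0^2\le\omega$.

Let $j\ge1$. In a default slot, every subspace that is moved or collapsed holds the zero vector, so the state does not change. Each of the $J$ copies undergoes the same operations whichever slot it uses. Thus all amplitudes are independent of the secrets.

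After the first pass, each ledger row has one positive entry, and the ledger has energy at most $C\omega$. Four kinds of operation add energy to $e_j$:

- Step 2 adds at most $C\omega/(4C)=\omega/4$.
- Step 3 adds at most $26\alpha_1^2C\omega=\omega/4$.
- The second pass starts with energy at most $C\omega$, so collapsing its ledger adds at most $(C\omega)^2=\omega/4$.
- There are at most $5CJ$ other armed moves of level $j$. They add at most $130CJ\alpha_0^2\le\omega/4$.

Hence $\kappa_j'^2\le\omega$, and $\kappa_j^2\ge0.9-\omega\ge3/4$.

At the start of each stage $b$ of the first pass, the key has energy at least $0.9-C\omega-\omega/4\ge1/4$. The positive ledger entries therefore agree within a factor 2. Step 2 centers the rows, and normalizing gives (9). ∎

**Lemma 9 (One key per round).** Start $\mathcal P_h(0)$ at $p_0\in X_h$. Suppose an algorithm makes fewer than $k$ rounds of at most $T^A$ queries, each to a single projection or to a whole operation. With probability $1-o(1)$, its output $\hat w$ satisfies $|\langle\hat w,p_k\rangle|\le|\hat w|/40$, where $p_k$ is placed in $X_h$.

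*Proof.* For a fixed $y\in\mathbb R^D$ and $n\ge1$, concentration on the sphere gives
$$\Pr\big(|\langle y,p_n\rangle|>\alpha_0|y|/2\big)\le2e^{-D\alpha_0^2/8}\le2e^{-\Gamma}.\tag{10}$$
For a fixed $y\in\mathcal L_j$, (9) writes $\langle y,v^{j,n}\rangle$ as a sum of independent centered terms, one per row. The term for row $(b,a)$ ranges over an interval of length at most $2c_b|y_{(b,a)}|$. Hoeffding's inequality gives
$$\Pr\big(|\langle y,v^{j,n}\rangle|>\alpha_1|y|/2\big)\le2e^{-CJ\alpha_1^2/64}\le2e^{-\Gamma}.\tag{11}$$

Say that an armed move has *age* $n$ if its source consists of copies of $p_n$ or equals some $v^{j,n}$. Every armed move inside $\mathcal P_j(n)$ has age at least $n$. Let $\mathcal I_n$ be the instance in which all moves of age at least $n$ are replaced by their defaults. It is determined by $p_0,\dots,p_n$ and the tables $\lambda^{j,n'}$ with $n'<n$.

Fix the algorithm's random seed, and simulate it by answering round $n$ according to $\mathcal I_n$. The queries of round $n$ are then independent of $p_{n'}$ and $\lambda^{j,n'}$ for all $n'\ge n$. Apply (10) to every register of every such query, and (11) to every ledger, for all $n'\ge n$. There are at most $T^{A+2}\,\mathrm{polylog}\,T$ events. With probability $1-o(1)$, none occurs.

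By Cauchy–Schwarz across registers, each query of round $n$ then satisfies the hypothesis of Lemma 7(b) for every move of age at least $n$. That hypothesis is preserved through the projections of the move. So all simulated answers equal the true ones, and the simulated and true executions coincide. The simulated output is independent of $p_k$, and one more use of (10) finishes the proof. ∎

#### A.3.3. Proof of Theorem 2

Replace each projection, onto a cone $\mathcal K$, by $n_0=\lceil\ell^{-1}\log(10T)\rceil$ gradient steps on $\frac\ell2\mathrm{dist}(\cdot,\mathcal K)^2$. This loss satisfies Assumption 1, and its value and gradient are determined by the projection $\Pi$. The $n_0$ steps send $x$ to $\Pi x+(1-\ell)^{n_0}(x-\Pi x)$. By (8) and $(12J)^{2h}\le T^\nu$, the total number of steps is at most
$$2MN_hn_0\le\ell^{-1}T^{2\nu}k^3/k_0 .$$

If $\sqrt S<T^\nu$, the theorem is vacuous. Otherwise take $k_0=\lfloor\min\{d/\log^cT,\sqrt S\,T^{-\nu}\}\rfloor$, and let $h$ be the largest integer with $T^{2\nu}k_0^2C^{3h}\le S$. The instance then fits in dimension $d$ and in $T$ steps, and we pad it with zero losses. Since $k_0\ge dT^{-\nu}/2$, the maximality of $h$ gives
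$$k^3\ge\frac{k_0S\,T^{-2\nu}}{C^3}\ge dS\,T^{-6\nu}.$$

All iterates have norm at most 1, so we may take $R=2$. By nonexpansiveness, the errors in the projections total at most $1/10$. Lemma 8 gives $\langle w_T,p_k\rangle\ge\sqrt3/2-1/10>3/4$.

An output within $R/4=1/2$ of $w_T$ would have $|\hat w|\le3/2$ and $\langle\hat w,p_k\rangle>1/4$. With fewer than $k$ rounds, Lemma 9 excludes this with probability $1-o(1)$. Replacing $\nu$ by $\nu/2$ proves the theorem. ∎

#### A.3.4. Proof of Theorem 3

Let each operation be a single map $\Phi_t$. It is a composition of projections, so it is nonexpansive. By (8), there are at most $T^{2\nu}k_0C^{2h}$ maps.

Take $k_0=\lfloor\min\{d/\log^cT,T^{1-2\nu}\}\rfloor$, and let $h$ be the largest integer with $T^{2\nu}k_0C^{2h}\le T$. Pad with identity maps. Then $k^2\ge k_0T^{1-2\nu}/C^2\ge dT^{1-6\nu}$. Apply Lemmas 8 and 9 as above, and replace $\nu$ by $\nu/3$. ∎

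## B. Supplementary algorithm details

This section constructs the local models and proves Lemma 5.

### B.1. Unmarked steps

Put $\bar g=G(x,s)$. By (2) and (5), $\|g-\bar g\|_{H^{-1}}\le\sigma/100$. Lemma 3(c) gives $\gamma(x,g)\le3d\sigma^2$, so the mode of $\pi_{g,\sigma}$ is within $\sigma\sqrt{6d/\mu}$ of $x$.

By (F4), independent samplers running in parallel give polynomially many samples from $\pi_{g,\sigma}$ in $\mathrm{poly}(d,\Lambda)$ rounds. We couple them to exact samples, with total failure probability at most $\eta/3$. We query $f$ at each sample and at $x$.

*The matrix $\hat H$.* Let $\theta$ and $\theta_1$ be the parameters of $(\bar g,\sigma)$ and $(g,\sigma)$, as in Lemma 3(c). Then $\|\theta_1-\theta\|_\theta\le0.01$, so by (F3) the two covariances agree within 3%. With probability at least $1-\eta/3$, the empirical covariance $\hat\Sigma$ is within 5% of its population value. Thus $\hat H=\frac34\sigma^2\hat\Sigma^{-1}$ satisfies $\frac12H\preceq\hat H\preceq H$.

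*Locating the answer.* Suppose $\|u\|_H\le\sigma/32$. For $0\le r\le1$, put $g(r)=G(x+ru,s-r\delta s)$, and let $H_r$ be the Jacobian $\partial_xG$ at that point. As long as $\|g(r)-\bar g\|_{H^{-1}}\le\sigma/5$, Lemma 3(c) gives $H_r\preceq\frac{16}9H$. By Lemma 3(a),
$$\|\dot g(r)\|_{H^{-1}}\le\tfrac43\big(\|u\|_{H_r}+2\sqrt d\,\delta\sigma\big)\le\sigma/16 .$$
By continuity, $\|g(1)-\bar g\|_{H^{-1}}\le\sigma/16$. Hence $g(1)=G(x+u,s')$ lies in the known ellipsoid
$$\mathcal E=\{\tilde g:\|\tilde g-g\|_{\hat H^{-1}}\le\sigma/8\}.$$
Every point of $\mathcal E$ satisfies the hypothesis of Lemma 3(c).

*Estimating means.* Fix $\tilde g\in\mathcal E$. Let $\tilde\theta$ be the parameter of $(\tilde g,\sigma')$, and let $W=d\pi_{\tilde g,\sigma'}/d\pi_{g,\sigma}$. By (4), the segment from $\theta_1$ to $2\tilde\theta-\theta_1$ stays within distance $0.51$ of $\theta$ in the norm $\|\cdot\|_\theta$.

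On the epigraph, the squared likelihood ratio times the sampling density equals the density with parameter $2\tilde\theta-\theta_1$, multiplied by
$$\exp\big(\Psi(2\tilde\theta-\theta_1)-2\Psi(\tilde\theta)+\Psi(\theta_1)\big).$$
By (F3), this factor is $O(1)$, and that density has $\mathbb E|y-x|^2=O(d\sigma^2/\mu)$. Jensen's inequality passes these bounds to the marginals:
$$\mathbb EW^2=O(1),\qquad \mathbb E\,W^2|y-x|^2=O(d\sigma^2/\mu).$$

The queried values determine $W$ at the samples up to a constant factor. The ratio $d\sigma^2/(\mu\tau^2)$ is polynomial in $dT/\epsilon$. By Chebyshev's inequality, self-normalized importance sampling with polynomially many samples estimates $m(\tilde g,\sigma')$ within $\tau'/(10\sqrt d)$ with probability at least $0.9$.

Take a $(\mu\tau'/10)$-net of $\mathcal E$, which has $e^{O(d\Lambda)}$ points. Take coordinatewise medians over $O(d\Lambda)$ batches, all independent of the samples used for $\hat H$. With probability at least $1-\eta/3$, every net point has its mean estimated within $\tau'/10$.

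Define $\hat G(x+u)$ to be the net point whose estimated mean is closest to $x+u$. Since $m(\cdot,\sigma')$ is $(1/\mu)$-Lipschitz, the true mean of this point is within $3\tau'/10$ of $x+u$. Since $G(\cdot,s')$ is $L$-Lipschitz, the error of $\hat G(x+u)$ is at most $\tau'$.

### B.2. Marked steps

Query at $x$ and at polynomially many points $x+s'\xi$. Put $r(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The difference $\bar f-r$ is a known affine function. At the sample points, $|r|\le s^2|\xi|^2$ and $|\nabla r|\le2s|\xi|$.

The weight $W=\exp\big(\langle\xi,u\rangle/s'-|u|^2/(2s'^2)\big)$ recenters the Gaussian at $x+u$. For $|u|\le s$ it satisfies $\mathbb EW^4=O(1)$. Let $\kappa\le\ell$ be inverse polynomial in $dT/\epsilon$. By Chebyshev's inequality, weighted averages estimate $q(x+u,s')$ within $\kappa s^2$ and its gradient within $\kappa s$, with probability at least $1-\eta$.

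Define $\hat G$ by inserting these estimates into the formula for $G$. The error in $\chi$ is $O(\kappa/(d\ell))$. It vanishes unless $q=O(d\ell s^2)$, and in that case $|\nabla q|\le\sqrt{2Lq}=O(\sqrt d\,\ell s)$. The total error is therefore $O(\kappa s)$, which is at most $\tau'$ for a suitable $\kappa$. This completes the proof of Lemma 5. ∎
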